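# A short convergence proof for multi-gradient stochastic mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-gradient stochastic mirror descent (MSMD) method of Yang, Tang, Lv, He and Yang approximates a common descent direction by running mirror descent on a saddle point subproblem. Its main theorem bounds the mean square error of this direction. We prove that theorem, with smaller constants, by summing a single one-step inequality. The proof uses no gap function, auxiliary sequence, dual norm or variance estimate. It also gives a bound free of the Bregman diameter in the original statement, which is infinite for the entropy. We then obtain the convergence rates for all four step size setups with finite constants, and treat the variant with preferences by a substitution.

## 1 Introduction

Multi-objective optimization (MOO) seeks points at which no objective can be improved without harming another. The steepest descent method of Fliege and Svaiter [2] moves against the shortest convex combination of the gradients. This direction depends nonlinearly on the gradients, so unbiased gradient samples generally give a biased direction.

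Several methods control this bias. Liu and Vicente [3] enlarge the batches, Zhou et al. [4] average the weights, and Fernando et al. [5] track the gradients. Xiao et al. [6] compute the weights by a stochastic inner loop with independent samples. Yang et al. [1] introduced MSMD, whose inner loop updates the direction and the weights together from one sample per step.

The main result on MSMD is Theorem 4.1 of [1]. Let $d_k^*$ be the exact direction at the $k$-th iterate, and let $\bar d_k$ be the average of inner iterates $P,\dots,S$, weighted by the inner step sizes $\gamma_s$. The theorem states that

$$
\frac12\,\mathbb E\|\bar d_k-d_k^*\|^2\le\Big[\sum_{s=P}^S\gamma_s\Big]^{-1}\Big[\bar D^2+M_*^2\sum_{s=P}^S\gamma_s^2\Big], \tag{1}
$$

where

$$
M_*^2=(2+\ln m)m^2C_f^4+\big(\tfrac12+\ln m\big)m^2C_f^2\delta^2 .
$$

Here $m$ is the number of objectives, $C_f^2$ and $\delta^2$ bound the second moment and variance of a gradient sample, and $\bar D^2$ is twice the supremum of the Bregman distance.

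The proof in [1] follows the saddle point analysis of Nemirovski et al. [7]. It bounds the error by a gap in function values, linearizes the gap, and applies a prox inequality in a product norm. It then controls the noise by a second mirror descent sequence, a regret lemma for that sequence, and moment and variance estimates in the dual norm.

We know of no other proof of (1). Chen [8] recently gave a short analysis of the method of [3], which solves each sampled subproblem exactly. Chayti et al. [9] analyze a single-loop method with entropic weights. Both obtain better sample complexities than MSMD, but for different algorithms. The comparison in Yang [10, Table 1] lists a finite Bregman diameter among the assumptions for MSMD.

Our proof compares each inner iterate directly with the exact solution. We expand one square for the direction and one logarithm for the weights. When the two are added, the term coupling the iterates cancels and the rest completes to the squared error. The auxiliary sequence of [7] is designed for a comparison point that depends on the noise. Here that point is fixed before the inner loop starts, so the sequence is not needed.

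The same inequality repairs a defect of (1). Relative entropy is unbounded on the simplex (see, e.g., Fang et al. [11]), so $\bar D=\infty$ as defined in [1]. We do not use this to dispose of (1). We prove the bound with the Bregman distance that $\bar D$ is meant to control, and then bound the expectation of that distance. Table 1 lists the resulting rates. They are the rates stated in [1], now with finite constants.

**Table 1.** Convergence rates after $K$ outer iterations.

| Outer step $\alpha_k$ | Inner step $\gamma_s$ | Corollary | Rate |
|---|---|---|---|
| fixed | fixed | 4.1 | $O(1/\sqrt K)$ |
| fixed | varying | 4.2 | $O(1/\sqrt K)$ |
| varying | fixed or varying | 4.3 | $O(1/\ln(K+1))$ |

The tools are classical. Tracking the distance to a fixed solution is standard in stochastic approximation, and is done for saddle point problems by Mertikopoulos et al. [12] and Loizou et al. [13]. Our inequality (8) is the quasi-strong monotonicity used in [13], with growth in the direction variable only. The relative entropy calculation is the usual one for exponentiated gradient updates [14]. Our contribution is to observe that these suffice for MSMD, and to remove the diameter.

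Section 2 gives two elementary lemmas and Section 3 recalls the method. Section 4 proves the main theorem and the rates. Section 5 treats preferences and Section 6 concludes. An appendix, not used for the main theorem, removes a logarithm from one of the finite-constant rates.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, and $\Delta^m$ for the probability simplex. The Euclidean projection onto a closed convex set $C$ is $\Pi_C$; it is nonexpansive. We use the convention $0\ln0=0$.

### 2.1 Multi-objective optimization

Consider the problem

$$
\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2 .
$$

Let $\nabla F(x)$ be the $n\times m$ matrix with columns $\nabla f_i(x)$. At a point $x_k$, choose (measurably)

$$
\lambda_k^*\in\arg\min_{\lambda\in\Delta^m}\|\nabla F(x_k)\lambda\|,\qquad d_k^*=-\nabla F(x_k)\lambda_k^* .
$$

This is the steepest common descent direction of [2], denoted $d_k$ in [1]. It vanishes exactly when $x_k$ is Pareto stationary. We need one standard property.

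**Lemma 2.1.** *For every $\lambda\in\Delta^m$, we have $\langle\nabla F(x_k)\lambda,d_k^*\rangle\le-\|d_k^*\|^2$.*

*Proof.* The function $t\mapsto\|-d_k^*+t(\nabla F(x_k)\lambda+d_k^*)\|^2$ on $[0,1]$ is minimal at $0$. Its derivative there, $-2\langle d_k^*,\nabla F(x_k)\lambda+d_k^*\rangle$, is therefore nonnegative. ∎

### 2.2 Exponential weights

The second lemma is a weak form of Hoeffding's lemma [15].

**Lemma 2.2.** *For $\lambda\in\Delta^m$ and $y\in\mathbb R^m$, we have $\ln\sum_i\lambda_ie^{y_i}\le\langle\lambda,y\rangle+\frac12\|y\|^2$.*

*Proof.* Let $h(t)=\ln\sum_i\lambda_ie^{ty_i}$, so $h(0)=0$ and $h'(0)=\langle\lambda,y\rangle$. The number $h''(t)$ is the variance of the $y_i$ under weights proportional to $\lambda_ie^{ty_i}$, so it is at most $\|y\|^2$. Taylor's formula gives the claim. ∎

## 3 The MSMD method

We work under the assumptions of [1]. The variance bound $\delta$ plays no role and is omitted.

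**Assumption 3.1.** Each $f_i$ is differentiable with $L$-Lipschitz gradient, and $\mathbb Ef_i(x_k)\ge F_{\inf}>-\infty$ for all $k$.

**Assumption 3.2.** The samples $\xi$ are i.i.d. There is $C_f>0$ such that, given $x_k$, a fresh sample satisfies

$$
\mathbb E\,\nabla f_i(x_k;\xi)=\nabla f_i(x_k),\qquad \mathbb E\|\nabla f_i(x_k;\xi)\|^2\le C_f^2,\qquad i\in[m].
$$

By Jensen's inequality, every $\nabla f_i(x_k)$ lies in the ball $C=\{d:\|d\|\le C_f\}$. Hence so does $d_k^*$.

**Algorithm 1 (MSMD [1]).** Fix $x_0$ and scale factors $a,b>0$. For $k=0,\dots,K-1$, take deterministic step sizes $\alpha_k,\gamma_s>0$ and integers $0\le P\le S$, all of which may depend on $k$.

1. Set $d_{k,0}=0$ and $\lambda_{k,0}=(1/m,\dots,1/m)^T$.
2. For $s=0,\dots,S-1$, draw a fresh sample, let $G_s=\nabla F(x_k;\xi_{k,s})$, and set
$$
d_{k,s+1}=\Pi_C\big(d_{k,s}-a\gamma_s(G_s\lambda_{k,s}+d_{k,s})\big), \tag{2}
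$$
$$
\lambda_{k,s+1,i}=\frac{\lambda_{k,s,i}\,e^{y_i}}{\sum_j\lambda_{k,s,j}\,e^{y_j}},\qquad y=b\gamma_sG_s^Td_{k,s}. \tag{3}
$$
3. With $\Gamma=\sum_{s=P}^S\gamma_s$, set $\bar d_k=\Gamma^{-1}\sum_{s=P}^S\gamma_sd_{k,s}$ and $x_{k+1}=x_k+\alpha_k\bar d_k$.

The factors $a,b$ cover both descriptions of the method in [1]. The joint prox-mapping, for which (1) is derived, has $(a,b)=(C_f^2,2\ln m)$. The coordinate formulas displayed there have $a=b=1$.

## 4 Convergence analysis

We measure the distance from an inner iterate to the exact solution by

$$
V_{k,s}=\frac1{2a}\|d_{k,s}-d_k^*\|^2+\frac1b\sum_{i=1}^m\lambda^*_{k,i}\ln\frac{\lambda^*_{k,i}}{\lambda_{k,s,i}}\ \ge0 .
$$

**Theorem 4.1.** *Let Assumption 3.2 hold, and put $B=2aC_f^2+\frac12bmC_f^4$ and $D_0=\frac{C_f^2}{2a}+\frac{\ln m}{b}$. Then*

$$
\mathbb E\|\bar d_k-d_k^*\|^2\ \le\ \frac1\Gamma\Big[\mathbb EV_{k,P}+B\sum_{s=P}^S\gamma_s^2\Big]\ \le\ \frac1\Gamma\Big[D_0+B\sum_{s=0}^S\gamma_s^2\Big]. \tag{4}
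$$

*Proof.* Condition on the samples drawn before outer iteration $k$, drop the index $k$, and write $G=\nabla F(x_k)$. Let $\mathbb E_s$ denote expectation given the samples before inner step $s$. For the analysis, also perform step $s=S$.

Since $d^*\in C$ and $\Pi_C$ is nonexpansive, (2) gives

$$
\frac{\|d_{s+1}-d^*\|^2-\|d_s-d^*\|^2}{2a}\le-\gamma_s\langle G_s\lambda_s+d_s,d_s-d^*\rangle+\frac{a\gamma_s^2}2\|G_s\lambda_s+d_s\|^2. \tag{5}
$$

By (3) and Lemma 2.2, the second term of $V_s$ changes by

$$
\frac1b\Big(\ln\sum_i\lambda_{s,i}e^{y_i}-\langle\lambda^*,y\rangle\Big)\le\gamma_s\langle G_s(\lambda_s-\lambda^*),d_s\rangle+\frac{b\gamma_s^2}2\|G_s^Td_s\|^2. \tag{6}
$$

Add (5) and (6) and apply $\mathbb E_s$. Since $\lambda_s\in\Delta^m$ and $\|d_s\|\le C_f$, Assumption 3.2 gives $\mathbb E_s\|G_s\lambda_s+d_s\|^2\le4C_f^2$ and $\mathbb E_s\|G_s^Td_s\|^2\le mC_f^4$. Using $\mathbb E_sG_s=G$ and $G\lambda^*=-d^*$, we get

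$$
\mathbb E_sV_{s+1}\le V_s-\gamma_s\big[\langle G\lambda_s+d_s,d_s-d^*\rangle-\langle G\lambda_s+d^*,d_s\rangle\big]+B\gamma_s^2. \tag{7}
$$

The terms $\langle G\lambda_s,d_s\rangle$ cancel. By Lemma 2.1, the bracket is

$$
\|d_s\|^2-2\langle d_s,d^*\rangle-\langle G\lambda_s,d^*\rangle\ \ge\ \|d_s-d^*\|^2. \tag{8}
$$

Therefore

$$
\mathbb E_sV_{s+1}+\gamma_s\|d_s-d^*\|^2\le V_s+B\gamma_s^2. \tag{9}
$$

Take expectations in (9). Summing over $s<P$ and using $V_0\le D_0$ gives $\mathbb EV_P\le D_0+B\sum_{s<P}\gamma_s^2$, which is the second inequality in (4). Summing over $P\le s\le S$ gives the first, because $V_{S+1}\ge0$ and, by convexity, $\Gamma\|\bar d-d^*\|^2\le\sum_{s=P}^S\gamma_s\|d_s-d^*\|^2$. ∎

To recover (1), take $(a,b)=(C_f^2,2\ln m)$. Then $V_{k,P}$ is exactly the Bregman distance $V(z_{k,P},z_k)$ of [1], and

$$
V_{k,P}\le\tfrac12\bar D^2,\qquad B=(2+m\ln m)C_f^4\le M_*^2/m,\qquad D_0=1 .
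$$

Thus the first inequality in (4) gives (1), even with its right side divided by $4$. This remains true when $\bar D^2$ is replaced by any upper bound for $2\,\mathbb EV_{k,P}$, which is the only use made of $\bar D^2$ in [1]. The first inequality also allows warm starts, since it only needs $d_{k,0}\in C$ and positive initial weights determined by the past.

**Remark 4.1.** For arbitrary step sizes, a finite bound must depend on the steps before $P$, as the last bound in (4) does. Take $f_1(x)=\sin x$, $f_2(x)=-\frac12\sin x$, $x_0=0$, exact gradients and $C_f=1$, so $d_0^*=0$. Let $\gamma_0=4/a$, $\gamma_1=T$, and $\gamma_s=1/(a\sqrt S)$ for $s\ge2$. Then $d_{0,1}=-1$.

As $T\to\infty$ with $S$ fixed, $d_{0,2}\to1$ and $\lambda_{0,s}\to(0,1)^T$ for $s\ge2$. The limiting recursion $d\mapsto d-(d-\frac12)/\sqrt S$ keeps $d\ge\frac12$. For $P=\lceil S/2\rceil\ge2$, the left side of (1) therefore has limit at least $1/8$. With a finite constant in place of $\bar D^2$, the right side would be $O(1/\sqrt S)$ uniformly in $T$, a contradiction.

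We pass to the outer loop by the usual descent estimate, as in [1]. The next statement implies Theorem 4.2 of that paper. Write $e_k=\bar d_k-d_k^*$ and $M_f=\max_if_i(x_0)-F_{\inf}$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*

$$
\sum_{k=0}^{K-1}(\alpha_k-L\alpha_k^2)\,\mathbb E\|d_k^*\|^2\le M_f+\sum_{k=0}^{K-1}\big(\alpha_kC_f\,\mathbb E\|e_k\|+L\alpha_k^2\,\mathbb E\|e_k\|^2\big). \tag{10}
$$

*Proof.* Lemma 2.1 gives $\langle\nabla f_1(x_k),\bar d_k\rangle\le-\|d_k^*\|^2+C_f\|e_k\|$. By smoothness,

$$
f_1(x_{k+1})\le f_1(x_k)-\alpha_k\|d_k^*\|^2+\alpha_kC_f\|e_k\|+L\alpha_k^2\big(\|d_k^*\|^2+\|e_k\|^2\big).
$$

Take expectations and sum over $k$. ∎

For the rates, let both assumptions hold and fix $c>0$ and $r\in(0,1)$. Let $P=\lceil rS\rceil$ and $S=S_k\ge(k+1)^2$. This includes both choices $S=(K+1)^2$ and $S=(k+1)^2$ of [1], where $c$ is written $\theta/M_*$. The two inner step rules, each with an associated factor $\ell$, are

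- *fixed:* $\gamma_s=c/\sqrt S$, with $\ell=1$;
- *varying:* $\gamma_s=c/\sqrt{\max\{s,1\}}$, with $\ell=1+\ln S$.

In both cases $\Gamma\ge c(1-r)\sqrt S$ and $\sum_{s=0}^S\gamma_s^2\le2c^2\ell$. So (4) gives

$$
\mathbb E\|e_k\|^2\le\frac{M\ell}{\sqrt S},\qquad M=\frac{D_0+2Bc^2}{c(1-r)} . \tag{11}
$$

For a fixed outer step $\alpha_k=\alpha\le1/(2L)$, inequality (10) gives

$$
\sum_{k=0}^{K-1}\mathbb E\|d_k^*\|^2\le\frac{2M_f}{\alpha}+\sum_{k=0}^{K-1}\big(2C_f\,\mathbb E\|e_k\|+\mathbb E\|e_k\|^2\big). \tag{12}
$$

**Corollary 4.1.** *For fixed inner steps and $\alpha_k=\alpha\le1/(2L)$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|d_k^*\|^2\le\frac{2M_f}{\alpha K}+\frac{4C_f\sqrt M}{\sqrt K}+\frac{M(1+\ln K)}K .
$$

*Proof.* By (11), $(\mathbb E\|e_k\|)^2\le\mathbb E\|e_k\|^2\le M/(k+1)$. Substitute this in (12). ∎

The bound is $O(1/\sqrt K)$ for constant $\alpha$, and also for $\alpha$ of order $1/\sqrt K$, the choice reported in [10].

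For varying inner steps, $\sum_{s=P}^S\gamma_s^2\le c^2/r$. If $\mathbb EV_{k,P}$ is taken to be bounded, as in [1], the first inequality in (4) gives $\mathbb E\|e_k\|^2=O(1/\sqrt S)$ and the preceding proof applies unchanged. Without that hypothesis, (11) carries a logarithm. The appendix shows that it does not affect the rate.

**Corollary 4.2.** *For varying inner steps and $\alpha_k=\alpha\le1/(2L)$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|d_k^*\|^2\le\frac{4M_f}{\alpha K}+O\Big(\frac1{\sqrt K}\Big).
$$

*Proof.* Note that $\ell/\sqrt S=O(S^{-1/4})$. Lemma A.1, Young's inequality and (11) give

$$
2C_f\,\mathbb E\|e_k\|+\mathbb E\|e_k\|^2\le\tfrac12\mathbb E\|d_k^*\|^2+O(S_k^{-1/4}).
$$

Substitute this in (12) and use $\sum_{k<K}S_k^{-1/4}\le2\sqrt K$. ∎

**Corollary 4.3.** *For either inner step rule and $\alpha_k=\rho/(k+1)$ with $\rho>0$,*

$$
\Big[\sum_{k=0}^{K-1}\alpha_k\Big]^{-1}\sum_{k=0}^{K-1}\alpha_k\,\mathbb E\|d_k^*\|^2=O\Big(\frac1{\ln(K+1)}\Big).
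$$

*Proof.* By (11), $\mathbb E\|e_k\|=O((k+1)^{-1/4})$, so $\sum_k\alpha_k\mathbb E\|e_k\|$ is bounded uniformly in $K$. The sums in (10) containing $\alpha_k^2$ are also bounded, since $\|d_k^*\|\le C_f$ and $\|e_k\|\le2C_f$. Hence $\sum_k\alpha_k\mathbb E\|d_k^*\|^2=O(1)$, while $\sum_{k<K}\alpha_k\ge\rho\ln(K+1)$. ∎

## 5 MOO problems with preferences

Let $f_0=\sum_iw_if_i$ with $w\ge0$, and let $\mu\ge0$. Suppose the sampled gradient of $f_0$ has second moment at most $C_g^2$. The preference variant in [1], based on the subproblem of [6], adds $\mu\nabla f_0(x_k;\xi_{k,s})$ to $G_s\lambda_{k,s}$ in (2). It projects onto the ball of radius $\tilde C_f=(2C_f^2+2\mu^2C_g^2)^{1/2}$ and keeps (3).

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. The results of Section 4 hold for this variant, with $f_i$ replaced by $\tilde f_i=f_i+\mu f_0$, $C_f$ by $\tilde C_f$, and $L$ by a Lipschitz constant of the $\nabla\tilde f_i$.*

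*Proof.* Adding the same number to every $y_i$ does not change (3). The variant is therefore Algorithm 1 applied to $\tilde f_1,\dots,\tilde f_m$. Their sampled gradients are unbiased with second moment at most $\tilde C_f^2$, and $\mathbb E\tilde f_i(x_k)\ge(1+\mu\sum_jw_j)F_{\inf}$. ∎

Taking $S=K^2$ in Corollary 4.1 gives the rate $O(1/\sqrt K)$ of [1, Theorem 5.1]. The proof there uses $L$ itself as a Lipschitz constant of the $\nabla\tilde f_i$. The constant $(1+\mu\sum_jw_j)L$ is always valid.

## 6 Conclusion

The main error bound for MSMD follows from the one-step inequality (9). Summed over the averaging window, it gives the theorem of [1] with smaller constants. Summed over the earlier steps, it replaces the infinite Bregman diameter by a finite quantity. All four convergence rates hold for the unmodified method, without any assumption on that diameter.

## Appendix: varying inner steps

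This estimate is used only in Corollary 4.2. The symbol $\lesssim$ hides constants depending only on $a,b,c,r,m,C_f$.

**Lemma A.1.** *Take varying inner steps, $P=\lceil rS\rceil$ and $\ell=1+\ln S$. Conditionally on the samples drawn before outer iteration $k$,*

$$
\mathbb E\|e_k\|\lesssim S^{-1/4}\big(1+\sqrt\ell\,\|d_k^*\|\big).
$$

*Proof.* We use the notation of the proof of Theorem 4.1. That proof gives (11) conditionally, which settles the case $\|d^*\|>C_f/2$. Assume now that $\|d^*\|\le C_f/2$. Sums over $s$ run from $0$ to $S$, so $\sum\gamma_s\lesssim\sqrt S$, $\sum\gamma_s^2\lesssim\ell$ and $\sum\gamma_s^3\lesssim1$.

*Step 1: the projections.* Let $p_s=d_s-a\gamma_s(G_s\lambda_s+d_s)-d_{s+1}$. If $p_s\ne0$, then $d_{s+1}=C_fp_s/\|p_s\|$. Hence

$$
\|d_{s+1}+p_s-d^*\|^2\ge\|d_{s+1}-d^*\|^2+C_f\|p_s\|.
$$

So (9) holds with $\frac{C_f}{2a}\mathbb E_s\|p_s\|$ added on the left. Summing gives $\sum\mathbb E\|p_s\|\lesssim\ell$.

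*Step 2: the noise in the weights.* Multiply (9) by $\gamma_s$, use $\gamma_{s+1}\le\gamma_s$, and sum. This gives $\sum\gamma_s^2\,\mathbb E\|d_s-d^*\|^2\lesssim1$. The martingale $N_s=\sum_{t<s}\gamma_t(G_t-G)^Td_t$ therefore satisfies

$$
\mathbb E\|N_s\|^2\le mC_f^2\sum_{t<s}\gamma_t^2\,\mathbb E\|d_t\|^2\lesssim1+\ell\|d^*\|^2 .
$$

*Step 3: the accumulated error.* Put $Y_s=\sum_{t<s}\gamma_t(d_t-d^*)$ and $v_s=G(\lambda^*-\lambda_s)$. By (3), the vector $\ln\lambda_s$ equals $b\,(G^T\sum_{t<s}\gamma_td_t+N_s)$ up to a multiple of $(1,\dots,1)^T$. Moreover,

$$
\langle\lambda^*-\lambda_s,\ln\lambda_s\rangle\le-\langle\lambda_s,\ln\lambda_s\rangle\le\ln m ,
$$

and $\langle v_s,d^*\rangle\ge0$ by Lemma 2.1. It follows that $\langle v_s,Y_s\rangle\le b^{-1}\ln m+2\|N_s\|$. For $W_s=Y_s+d_s/a$, we obtain

$$
\langle v_s,W_s\rangle\lesssim1+\|N_s\|,\qquad W_{s+1}=W_s+\gamma_s\hat v_s-p_s/a .
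$$

Here $\hat v_s=-d^*-G_s\lambda_s$ satisfies $\mathbb E_s\hat v_s=v_s$ and $\mathbb E_s\|\hat v_s\|^2\le4C_f^2$.

*Step 4: summation.* The function $\psi(W)=(\|W\|^2+\sqrt S)^{1/2}$ is $1$-Lipschitz and at least $S^{1/4}$. By concavity of the square root,

$$
\psi(W+h)\le\psi(W)+\frac{2\langle W,h\rangle+\|h\|^2}{2\psi(W)} .
$$

Step 3 now gives

$$
\mathbb E_s\psi(W_{s+1})-\psi(W_s)\lesssim S^{-1/4}\big(\gamma_s(1+\|N_s\|)+\gamma_s^2\big)+\mathbb E_s\|p_s\| .
$$

Sum from $W_0=0$, using Steps 1 and 2 and $\ell\lesssim S^{1/4}$. Since $\|Y_s\|\le\psi(W_s)+C_f/a$, we get

$$
\mathbb E\|Y_s\|\lesssim S^{1/4}\big(1+\sqrt\ell\,\|d^*\|\big),\qquad s\le S+1 .
$$

The claim follows from $e_k=(Y_{S+1}-Y_P)/\Gamma$ and $\Gamma\ge c(1-r)\sqrt S$. ∎
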